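# Optimal Robust Community Detection with the Optimal Corruption Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hopkins, Hua, Mohanty, Rajaraman and Steurer recently showed that, in the sparse two-community block model, accuracy within $\varepsilon$ of the Bayes optimum is attainable in nearly linear time after $\eta n$ adversarial edge edits. Their $\eta$ depends on the degree $d$ and the bias $\lambda$, and their analysis makes it shrink as $d$ grows. We attain the same accuracy in nearly linear time after $\eta|\lambda|dn$ edits, with $\eta$ depending only on $\varepsilon$. This budget grows with the degree and is optimal up to the value of $\eta$.

Our adversary may also rewire $\eta n$ vertices. If $\lambda\le1-\varepsilon$, it may further hide the graph inside an arbitrary host of any size, attached by $\eta dn$ edges. Optimal accuracy therefore survives even when all but a vanishing fraction of the input is adversarial.

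## 1 Introduction

In the stochastic block model $\mathrm{SBM}(n,d,\lambda)$, the $n$ vertices of a set $V$ carry independent uniform labels $\sigma_v\in\{\pm1\}$. The graph $G$ contains each pair $uv$ independently with probability $\frac dn(1+\lambda\sigma_u\sigma_v)$. We keep $d$ and $\lambda$ fixed as $n\to\infty$. A labeling $\hat\sigma$ is scored by its *overlap*
$$\operatorname{ov}(\hat\sigma)=\frac1n\Big|\sum_{v\in V}\hat\sigma_v\sigma_v\Big|.$$
Let $\mathrm{OPT}_{d,\lambda}$ be the best limiting expected overlap of an estimator that sees $G$. It is positive exactly above the Kesten–Stigum threshold $d\lambda^2=1$, and it can be approached efficiently [MNS15, MNS16, YP24].

Hopkins, Hua, Mohanty, Rajaraman and Steurer [HHMRS26] proved that this accuracy is robust. For all $d,\lambda,\varepsilon$ there is $\eta=\eta(d,\lambda,\varepsilon)>0$ such that overlap $\mathrm{OPT}_{d,\lambda}-\varepsilon$ is attainable in nearly linear time after any $\eta n$ edge edits.

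**How much corruption can optimal accuracy withstand?** Their proof gives up on every vertex within distance $t$ of an edit, where $t$ is the number of rounds of belief propagation (BP). It therefore needs $\eta\ll\varepsilon d^{-t}$. The obvious attack, which erases the signal, costs about $|\lambda|dn/2\ge\sqrt d\,n/2$ edits. We show that this attack has the right order of cost. We also show that the budget needs to count only those corruptions that touch $V$.

**Definition 1.1.** A graph $H$ with $V(H)\supseteq V$ is an *$\eta$-corruption* of $G$ if there is a set $Z\subseteq V(H)$ of at most $\eta n$ *rewired* vertices such that:

1. $G$ and $H$ differ on at most $\eta|\lambda|dn$ pairs inside $V\setminus Z$ (the *edits*);
2. at most $\eta dn$ edges of $H-Z$ have exactly one endpoint in $V$ (the *attack edges*).

The number of vertices outside $V$, and the graph on them, are unrestricted. The corruption is *internal* if $V(H)=V$.

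We call the vertices of $V$ *honest*. An algorithm receives $H$ and the numbers $n,d,\lambda$, and outputs a single labeling of $V(H)$. It is not told which vertices are honest. It *has accuracy $\alpha$* against a class of corruptions if
$$\mathop{\mathbb E}_{(\sigma,G)}\ \inf_H\ \mathbb E\operatorname{ov}(\hat\sigma(H))\ge\alpha-o(1),$$
where $H$ ranges over the class and the inner expectation is over the algorithm's coins.

**Theorem 1.2 (Main theorem).** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. For every $d>1$ and $\lambda\in[-1,1]$, some algorithm running in time nearly linear in the size of $H$ has accuracy $\mathrm{OPT}_{d,\lambda}-\varepsilon$ against all internal $\eta$-corruptions. If $\lambda\le1-\varepsilon$, it has this accuracy against all $\eta$-corruptions.*

Since $|\lambda|d>\sqrt d$ above the threshold, this contains the main theorem of [HHMRS26]. The budgets cannot be enlarged by more than a factor depending on $\varepsilon$, even with unlimited computation.

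**Proposition 1.3 (Optimality of the budgets).** *(a) With $(\frac12+o(1))|\lambda|dn$ edits, an adversary can hold every estimator to expected overlap $o(1)$.*

*(b) With no edits and $(1-\lambda+o(1))dn/2$ attack edges, it can hold every estimator to expected overlap $\frac23+o(1)$.*

Thus, whenever $\mathrm{OPT}_{d,\lambda}>\varepsilon$, the largest number of edits compatible with accuracy $\mathrm{OPT}_{d,\lambda}-\varepsilon$ is $\Theta_\varepsilon(|\lambda|dn)$. Because $\mathrm{OPT}_{d,\lambda}\to1$ as $d\lambda^2\to\infty$, part (b) shows that the order $dn$ for attack edges cannot be raised. It also shows that the last sentence of Theorem 1.2 cannot extend to $\lambda=1$.

We do not determine how $\eta$ depends on $\varepsilon$. The proof uses compactness, and at bounded degree it calls the algorithm of [HHMRS26].

**The algorithm.** The steps are as follows. Step 1 is skipped for internal corruptions.

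> **Algorithm 1.**
> 1. *Isolate.* Cap the degrees of $H$, and split the result recursively along spectral cuts improved by flows. Turn each large part into an $n$-vertex graph, and run the remaining steps on each.
> 2. *Bounded degree.* If $d$ is bounded in terms of $\varepsilon$, cap the degrees and return the output of [HHMRS26].
> 3. *Filter.* Otherwise, delete vertices until power iteration on the centered adjacency matrix gives a delocalized vector $y$.
> 4. *Iterate.* Run approximate message passing (AMP) from $y$ on the filtered matrix, and output signs.

### 1.1 Related work

**Robust block models.** Weak recovery down to the threshold is possible under edge corruptions [DdNS21, MRW24] and under node corruptions [DdHS23]. These results do not give optimal accuracy. The accuracy guarantees of [MMV16, LM22] require a large signal-to-noise ratio. The closest work is [HHMRS26]. Besides its main theorem, we borrow its description of the informative eigenvector by nonbacktracking walks and its test vector for the Bethe Hessian.

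**Robust approximate message passing.** Spectrally initialized AMP was analyzed in [MV21]. Ivkov and Schramm [IS25, IS26] made AMP robust to the corruption of a small principal minor of a dense matrix, by cleaning the spectrum first. Steps 3 and 4 follow their outline. The filter adapts ideas from robust mean estimation [DKK+16, DHL19]. The Gaussian limit of BP at large degree appears in [MX16].

**Adversarial hosts.** Attack edges come from the literature on Sybil attacks [YKGF06]; see [BCdEL26] for a recent model with label queries. Sets planted in partly adversarial graphs are studied in [MMV12, CSV17], without reaching the Kesten–Stigum threshold. Step 1 combines the spectral cuts of [OV11] with fair cuts [LNPS23], in the spirit of flow improvement [AL08]. Spectral partitioning and fair cuts are also combined in [SZZ26].

## 2 Technical overview

**Why $|\lambda|dn$ edits are affordable.** At large degree, we rescale the centered adjacency matrix by $1/(d\lambda)$, so that the signal has size one. At most $2\sqrt\eta\,n$ vertices meet more than $\sqrt\eta|\lambda|d$ edits. On the other vertices, the edits have operator norm at most $\sqrt\eta$. So the corruption is a small-norm perturbation together with a few arbitrary rows, and neither bound involves $d$.

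**From BP to a matrix iteration.** To exploit this, we need an algorithm that sees the graph only through a matrix of bounded norm. At large degree, a Taylor expansion turns BP into AMP, which is such an algorithm. A single filtering procedure both restores the norm bound and finds the initialization.

**Finding the honest graph.** The honest graph expands and has a small boundary, so we isolate it by recursive partitioning. The danger is that each of the many levels of recursion shaves off a constant fraction of it. We use flows to ensure that a cut can remove honest vertices only in proportion to the attack edges it removes with them. Each attack edge is removed at most once, so the total loss does not depend on the depth.

**Uniformity.** At bounded degree, a small change in $(d,\lambda)$ is itself a small corruption. One value of $\eta$ therefore serves a whole neighborhood of parameters, and compactness finishes the proof.

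## 3 Preliminaries

**Notation.** Vector norms are normalized: $\|y\|_p^p=\frac1n\sum_v|y_v|^p$, $\|y\|=\|y\|_2$, and $\langle y,z\rangle=\frac1n\sum_vy_vz_v$. For a matrix $M$, we write $\|M\|$ and $s_2(M)$ for its two largest singular values. We obtain $y_T$ and $M_T$ by zeroing the coordinates, rows and columns outside $T$. By Hölder's inequality,
$$\|y_T\|\le\|y\|_4\,(|T|/n)^{1/4}.\tag{1}$$

Let $A$ and $D$ be the adjacency and degree matrices of $G$, and let $J$ be the all-ones matrix. Let $A^{(j)}$ count nonbacktracking walks of length $j$, and put $x^{(j)}=(d\lambda)^{-j}A^{(j)}\sigma$.

"W.h.p." means with probability $1-o(1)$ as $n\to\infty$. Running times count arithmetic operations, with constants depending on $d,\lambda,\varepsilon$.

An algorithm for internal corruptions always begins by permuting its input at random. The model is exchangeable, so the accuracy guarantee then applies to any isomorphic copy of an internal corruption.

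**The broadcast tree.** This is a Galton–Watson tree with $\mathrm{Poi}(d)$ offspring. Its root $o$ has a uniform label, and each child copies its parent's label with probability $(1+\lambda)/2$ and otherwise takes the opposite label. Let $N_j$ be the size of generation $j$. Let $m_t$ be the posterior mean of $\sigma_o$ given the tree and the labels of generation $t$.

**Fact 3.1 ([MNS15, MNS16, YP24]).** *$\mathrm{OPT}_{d,\lambda}=\inf_t\mathbb E|m_t|$, and this quantity vanishes when $d\lambda^2\le1$.*

Each $\mathbb E|m_t|$ is continuous in $(d,\lambda)$, so $\mathrm{OPT}$ is upper semicontinuous.

**Fact 3.2 (Local law; [BLM18], [HHMRS26, Lemma 6.4]).** *Let $f(v)$ depend only on the labeled ball of a fixed radius around $v$, and let it be bounded by a polynomial in the size of that ball. Then $\frac1n\sum_vf(v)$ converges in probability to the tree expectation $\mathbb Ef(o)$.*

**Fact 3.3 (Bethe Hessian).** *Let $|\lambda|<1$, $d\lambda^2>1$ and $dt^2<1$. W.h.p. $Q(t)=I-tA+t^2(D-I)$ has at most $\mathbb 1[t>0]+\mathbb 1[t\lambda>0]$ negative eigenvalues.*

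Indeed, by [MRW24, Lemma 5.4], that number is at most the number of real nonbacktracking eigenvalues $\mu$ with $t\mu>1$. By [BLM18, Theorem 4], all nonbacktracking eigenvalues except $d+o(1)$ and $d\lambda+o(1)$ have modulus at most $\sqrt d+o(1)$.

**Fact 3.4 ([HHMRS26, Theorem 1.1]).** *For all $d>1$, $\lambda\in[-1,1]$ and $\varepsilon>0$, there are $\eta_0>0$ and a nearly-linear-time algorithm with accuracy $\mathrm{OPT}_{d,\lambda}-\varepsilon$ against graphs on $V$ that differ from $G$ in at most $\eta_0n$ edges.*

*Remark.* The proofs there are written for $|\lambda|<1$, and the endpoints follow. Resampling each pair with probability $p$ from $\mathrm{Bernoulli}(d/n)$ replaces $\lambda$ by $(1-p)\lambda$ and creates no new edits. On the tree,
$$\mathbb E\big(x_o^{(s)}-\sigma_oN_s/d^s\big)^2=\sum_{j=1}^s\big((d\lambda^2)^{-j}-d^{-j}\big),$$
and $N_s/d^s$ has a positive limit on survival. So as $|\lambda|\to1$, $\mathrm{OPT}_{d,\lambda}$ tends to the survival probability, which is $\mathrm{OPT}_{d,\pm1}$.

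## 4 Robust message passing at large degree

Call a sequence of parameters $(d,\lambda)$ above the threshold *diverging* if $d\to\infty$ and $d\lambda^2\to\rho\in[1,\infty]$. Fix such a sequence. We write $o_d(1)$ for a quantity tending to zero along it. Constants may depend on $\rho$. Probabilistic statements refer to $n\to\infty$ at a fixed, sufficiently late term.

**Theorem 4.1.** *For every diverging sequence and $\varepsilon>0$ there is $\eta>0$ such that, for all but finitely many terms, some nearly-linear-time algorithm has accuracy $\mathrm{OPT}_{d,\lambda}-\varepsilon$ against internal $\eta$-corruptions.*

We state four lemmas, deduce the theorem, and then prove the lemmas. Put
$$M=\frac1{d\lambda}\Big(A-\frac dnJ\Big),\qquad\Lambda=1+\frac1\rho,\qquad x=x^{(s)}\ \text{ with } s=\lceil d\rceil .$$
Let $W$ be the set of vertices of degree at most $d+d^{2/3}$ in $G$.

**Lemma 4.2 (Spectrum of the clean matrix).** *If $\rho>1$ and $|\lambda|<1$, then w.h.p.:*

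*(a) $|V\setminus W|=o_d(1)n$, and $\|My_{V\setminus W}\|\le o_d(1)\|y\|_4$ for all $y$.*

*(b) $\|x\|_4=O(1)$, $\|x\|^2=1+\frac1{\rho-1}+o_d(1)$, $\|x-\sigma\|^2=\frac1{\rho-1}+o_d(1)$, and $\|M_Wx-\Lambda x\|=o_d(1)$.*

*(c) $s_2(M_W)\le2/\sqrt\rho+o_d(1)$, and $\|M_W\|\le3$.*

**Lemma 4.3 (Filter).** *For all $0\le\theta<\Lambda$ and $K,\zeta>0$, there are $\delta>0$ and an algorithm with the following guarantee. Let $\widetilde M$ be symmetric with $\|\widetilde M\|\le n^2$. Suppose that some set $U$ and unit vector $u$ satisfy*
$$|V\setminus U|\le\delta n,\qquad\|u\|_4\le K,\qquad s_2(\widetilde M_U)\le\theta,\qquad\|\widetilde M_Uu-\Lambda u\|\le\delta.$$
*Then w.h.p. the algorithm returns a set $R$ and a unit vector $y$ with*
$$|V\setminus R|\le\zeta n,\qquad\|\widetilde M_R\|\le2\Lambda,\qquad\min_\pm\|y\pm u\|\le\zeta.$$
*It uses $O(\log^4n)$ matrix-vector products and nearly linear additional time.*

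For finite $\rho$ and a standard Gaussian $g$, define
$$\Gamma(\gamma)=\rho\,\mathbb E\tanh(\gamma+\sqrt\gamma g),\qquad\omega(\gamma)=\Pr(|g|\le\sqrt\gamma).$$
Thus $\omega(\gamma)$ is the mean sign of an $N(\gamma,\gamma)$ variable. We use the standard identity $\mathbb E\tanh h=\mathbb E\tanh^2h$ for $h\sim N(\gamma,\gamma)$.

**Lemma 4.4 (State evolution).** *Let $1<\rho<\infty$, $\gamma_0=\rho-1$ and $\gamma_{\ell+1}=\Gamma(\gamma_\ell)$. There are vectors $a^0=(\rho-1)x,\ a^1,\ a^2,\dots$, determined by $(\sigma,G)$, with the following properties. Put $b^{-1}=a^0/\rho$ and $b^\ell=\tanh a^\ell$. For each fixed $\ell\ge0$, w.h.p.:*

*(a) The empirical law of $\sigma_va^\ell_v$ is within $o_d(1)$ of $N(\gamma_\ell,\gamma_\ell)$ in Kolmogorov distance.*

*(b) $\|a^{\ell+1}-d\lambda^2Mb^\ell+(\rho-\gamma_{\ell+1})b^{\ell-1}\|_1=o_d(1)$.*

**Lemma 4.5 (The optimum at large degree).** *Let $\rho<\infty$, and let $\gamma_*$ be the largest fixed point of $\Gamma$. Every orbit of $\Gamma$ from a positive point converges to $\gamma_*$, and $\gamma_*=0$ if $\rho=1$. Moreover $\mathrm{OPT}_{d,\lambda}\le\omega(\gamma_*)+o_d(1)$.*

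*Proof of Theorem 4.1.* If $\rho=1$, then $\mathrm{OPT}_{d,\lambda}\to0$ and there is nothing to prove. So let $\rho>1$.

When $\rho=\infty$ we will obtain accuracy $1-\varepsilon$. In that case we may assume $|\lambda|<1$: replacing $\lambda$ by $(1-1/d)\lambda$ changes only $O(n)=o_d(1)|\lambda|dn$ edges under the natural coupling.

*Filtering.* Define $\widetilde M$ like $M$, using the adjacency matrix of $H$. Obtain $U$ from $W$ by removing $Z$ and every vertex that meets more than $\sqrt\eta|\lambda|d$ edits. Then
$$|V\setminus U|\le(3\sqrt\eta+o_d(1))n,\qquad\|\widetilde M_U-M_U\|\le\sqrt\eta,\tag{2}$$
the second bound by absolute row sums. Hence $s_2(\widetilde M_U)\le s_2(M_W)+\sqrt\eta$. For $u=x/\|x\|$ we also have
$$\|\widetilde M_Uu-\Lambda u\|\le\sqrt\eta+\|M_Wu-\Lambda u\|+(3+\Lambda)\|u_{V\setminus U}\|.$$

Fix $\theta\in(2/\sqrt\rho,\Lambda)$ and $\zeta>0$. By Lemma 4.2 and (1), Lemma 4.3 applies once $\eta$ is small and $d$ is large. Let $(R,y)$ be its output. The iteration below is odd in $y$, so we may assume $\|y-u\|\le\zeta$.

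If $\rho=\infty$, then $\|u-\sigma\|=o_d(1)$. So $\operatorname{sign}(y)$ errs on at most $(\zeta+o_d(1))^2n$ vertices, and we output it.

*Iterating.* If $\rho<\infty$, choose $L$ with $\omega(\gamma_L)\ge\omega(\gamma_*)-\varepsilon/3$. Set $\hat a^0=\sqrt{\rho(\rho-1)}\,y$ and $\hat b^{-1}=\hat a^0/\rho$, and compute
$$\hat b^\ell=\tanh\hat a^\ell,\qquad\hat a^{\ell+1}=d\lambda^2\widetilde M_R\hat b^\ell-(\rho-\gamma_{\ell+1})\hat b^{\ell-1}.$$
The output is $\operatorname{sign}(\hat a^L)$.

Let $\operatorname{dist}(a,a')=\frac1n\sum_v\min(1,|a_v-a'_v|)$. Call a quantity *small* if it tends to zero, uniformly in $H$, as $\zeta,\eta\to0$ and $d\to\infty$. We show by induction that $\operatorname{dist}(\hat a^\ell,a^\ell)$ is small for $\ell\le L$. The case $\ell=0$, and the closeness of $\hat b^{-1}$ to $b^{-1}$, follow from Lemma 4.2(b).

For the inductive step, $\|\hat b^\ell-b^\ell\|^2\le4\operatorname{dist}(\hat a^\ell,a^\ell)$ is small. Put $T=R\cap U$. On the coordinates in $T$,
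$$\widetilde M_R\hat b^\ell-Mb^\ell=\widetilde M_R(\hat b^\ell-b^\ell_T)+(\widetilde M_T-M_T)b^\ell-M_Wb^\ell_{W\setminus T}-Mb^\ell_{V\setminus W}.$$
The entries of $b^\ell$ lie in $[-1,1]$, and $|V\setminus T|/n$ is small. So the four terms have small norm, by Lemma 4.3, (2), Lemma 4.2(c) and Lemma 4.2(a) respectively. Lemma 4.4(b) now completes the step.

By Lemma 4.4(a), the overlap is $\omega(\gamma_L)$ up to a small error. Lemma 4.5 finishes the proof. Each product with $\widetilde M$ costs $O(n+|E(H)|)$, so the running time is nearly linear. ∎

### 4.1 Spectrum of the clean matrix

*Proof of Lemma 4.2.* We use Fact 3.2 throughout to transfer tree expectations to $G$.

(a) Poisson tails give $|V\setminus W|\le e^{-\Omega(d^{1/3})}n$. Let $\kappa_v=\sum_{w\sim v}\deg w$, so that $\|\kappa\|_4=O(d^2)$. By Cauchy–Schwarz,
$$\|Ay_{V\setminus W}\|^2\le\frac1n\sum_{v\notin W}\kappa_vy_v^2\le\|\kappa_{V\setminus W}\|\,\|y\|_4^2.$$
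Also $\|\frac dnJy_{V\setminus W}\|\le d\|y_{V\setminus W}\|$. Now apply (1) and $|d\lambda|\ge1$.

(b) On the tree, $x_o^{(j)}$ is a martingale started at $\sigma_o$. Given the first $j-1$ generations, its $j$th increment is $(d\lambda)^{-j}$ times a centered difference of independent Poisson variables of total mean $dN_{j-1}$. For $d\ge2$ we have $\mathbb EN_{j-1}^2\le2d^{2j-2}$. So the increment has second moment $(d\lambda^2)^{-j}$ and fourth moment at most $7(d\lambda^2)^{-2j}$. This gives the first three claims, and also $\|x^{(s\pm1)}-x\|_4=o_d(1)$.

The recurrence $AA^{(s)}=A^{(s+1)}+(D-I)A^{(s-1)}$ gives
$$Mx=x^{(s+1)}+\frac1{d\lambda^2}\cdot\frac{D-I}d\,x^{(s-1)}-\frac{\langle x,\mathbf1\rangle}\lambda\mathbf1.$$
The last term vanishes as $n\to\infty$, by sign symmetry. The diagonal of $(D-I)/d$ is within $O(d^{-1/2})$ of $\mathbf1$ in $\|\cdot\|_4$. Hence $\|Mx-\Lambda x\|=o_d(1)$. By (a) and (1), we may replace $M$ by $M_W$.

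(c) Take $t=\pm(1-1/d)/\sqrt d$ and $Q=Q(t)$. Following [HHMRS26, Section 6.2], put
$$\Delta_j=(A^{(j)}-dA^{(j-1)})\mathbf1,\qquad w=\mathbf1+\sum_{j=1}^mt^j\Delta_j.$$
The walk recurrence, together with $A^2=A^{(2)}+D$, gives for $m\ge1$
$$Q\sum_{j=0}^mt^jA^{(j)}=(1-t^2)I-t^{m+1}A^{(m+1)}+t^{m+2}(D-I)A^{(m)}.$$
Applying this at $m$ and at $m-1$ yields
$$Qw=c_t\mathbf1-t^{m+1}\Delta_{m+1}+t^{m+2}(D-I)\Delta_m,\qquad c_t=(1-t^2)(1-dt).$$

On the tree, the variables $\Delta_j(o)=N_j-dN_{j-1}$ are centered and orthogonal, with variances $d^j$. Moreover $\mathbb E(N_1-1)^2\Delta_m(o)^2=O(d^{m+2})$. Now fix $d$ and let $m$ grow. Since $dt^2<1$, the tree value of $\|Qw-c_t\mathbf1\|$ tends to zero, while that of $\|w\|$ stays bounded and that of $\langle w,\mathbf1\rangle$ equals $1$. So for a large fixed $m$, w.h.p.
$$\Big\|\frac{Qww^\top Q}{w^\top Qw}-\frac{c_t}nJ\Big\|\le\frac1d,$$
and $w^\top Qw$ is negative exactly when $t>0$.

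The form $Q-Qww^\top Q/(w^\top Qw)$ has $w$ in its kernel and agrees with $Q$ on the $Q$-orthogonal complement of $w$. By Fact 3.3, it has at most $\mathbb 1[t\lambda>0]$ negative eigenvalues. For large $d$ we have $-c_t\le dt$, so the same bound holds for the larger matrix
$$Q+\frac{dt}nJ+\frac1dI=\Big(1+\frac1d\Big)I+t^2(D-I)-td\lambda M.$$

On $W$, the first two terms on the right are at most $(2+o_d(1))I$. Also $|td\lambda|\to\sqrt\rho$. Using both signs of $t$ proves the bound on $s_2(M_W)$. By (b), the one remaining eigenvalue is $\Lambda+o_d(1)\le3$. ∎

### 4.2 The filter

*Proof of Lemma 4.3.* For a unit vector $y$ supported on $R$, put
$$y'=\widetilde M_Ry/\|\widetilde M_Ry\|,\qquad\tau_v=\big(y_v^2+(y'_v)^2\big)/(2n).$$
Thus $\tau$ is a probability distribution on $R$.

**Claim.** *There is a nondecreasing function $f$, depending only on $\theta,\Lambda,K$ and with $f(\alpha)\to0$ as $\alpha\to0$, such that the following holds for small $\alpha\ge\delta$. If $|V\setminus R|\le\alpha n$, then $\|\widetilde M_R\|\ge\Lambda-f(\alpha)$. If in addition*
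$$\|\widetilde M_Ry\|\ge(1-\alpha)\|\widetilde M_R\|\quad\text{and}\quad\tau(V\setminus U)\le\alpha,$$
*then $\|\widetilde M_R\|\le\Lambda+f(\alpha)$, and each of $y,y'$ is within $f(\alpha)$ of $\pm u$.*

To prove the claim, note that $\widetilde M_U$ has one eigenvalue within $\delta$ of $\Lambda$ and all others in $[-\theta,\theta]$. Its top eigenvector is within $O(\delta)$ of $u$. Testing $\widetilde M_R$ on $u_{R\cap U}$ and using (1) gives the lower bound.

Under the additional hypotheses, $y$ and $y'$ have norm at most $\sqrt{2\alpha}$ outside $U$. Therefore
$$\Lambda+\delta\ge\langle y',\widetilde M_Uy\rangle=\langle y'_U,\widetilde M_Ry_U\rangle\ge(1-\alpha-2\sqrt{2\alpha})\|\widetilde M_R\|.$$
This gives the upper bound. It also shows that $\|\widetilde M_Uy\|$ and $\|\widetilde M_Uy'\|$ tend to $\Lambda$ as $\alpha\to0$. By the spectral gap, both vectors are close to $\pm u$. This proves the claim.

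Choose, in order:

- $\alpha_1\le\zeta$ with $f(\alpha_1)\le\min(\zeta,\Lambda/2)$;
- $\alpha_2\le\alpha_1$ with $f(\alpha_2)\le\sqrt{\alpha_1}/2$;
- $\delta\le\alpha_2^2/5$ with $K\delta^{1/4}\le\sqrt{\alpha_1}/2$.

*The algorithm.* Start from $R=V$ and repeat the following round.

1. Draw a standard Gaussian vector $g$, and let $y$ be the unit vector along $\widetilde M_R^qg$. Here $q=O(\log n)$ is large enough that $\|\widetilde M_Ry\|\ge(1-\alpha_2)\|\widetilde M_R\|$ with probability $1-O(1/n)$.
2. If every set of at most $\delta n$ vertices has $\tau$-mass at most $\alpha_1$, return $(R,y)$. This is checked by sorting.
3. Otherwise, delete vertices from $R$ one at a time, each drawn from the remaining ones with probability proportional to $\tau$. Stop once the deleted mass reaches $\alpha_2/2$.

*Correctness.* Consider a round that starts with $|V\setminus R|\le\alpha_2n$. If it returns, then $\tau(V\setminus U)\le\alpha_1$, and the claim gives the required output.

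If it does not return, then $\tau(V\setminus U)>\alpha_2$. Otherwise the claim and (1) would give $\|y_T\|,\|y'_T\|\le\sqrt{\alpha_1}$ for all $|T|\le\delta n$, and the test would have passed. So each deletion falls outside $U$ with conditional probability at least $\alpha_2/2$. Among $\alpha_2n$ deletions, w.h.p. more than $\delta n$ would fall outside $U$, which is impossible. Hence w.h.p. $|V\setminus R|\le\alpha_2n$ throughout.

*Number of rounds.* Let $\Phi=\operatorname{tr}\widetilde M_R^{2q}$ and $p_v=(\widetilde M_R^{2q})_{vv}/\Phi$. By Paley–Zygmund, $\sum_v(\widetilde M_R^qg)_v^2\ge\Phi/2$ with probability at least $1/12$. The $v$th coordinates of $\widetilde M_R^qg$ and of $\widetilde M_R^{q+1}g/\|\widetilde M_R\|$ are Gaussian with variance at most $p_v\Phi$. So with probability at least $1/13$, we have $\tau_v\le O(\log n)p_v$ for all $v$.

Let $R'$ be the set left after the round. Jensen's inequality, applied to each vector of an eigenbasis of the submatrix on $R'$, gives
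$$\operatorname{tr}\widetilde M_{R'}^{2q}\le\sum_{v\in R'}(\widetilde M_R^{2q})_{vv}.$$
Thus $\Phi$ never increases, and with probability at least $1/13$ a round either returns or multiplies $\Phi$ by $1-\Omega(1/\log n)$. Since $(\Lambda/2)^{2q}\le\Phi\le n^{4q+1}$, w.h.p. there are $O(\log^3n)$ rounds. We abort if there are more. ∎

### 4.3 State evolution

*Proof of Lemma 4.4.* Here $\lambda\to0$. Define $x^{(j)}_{v\to w}$ like $x^{(j)}_v$, counting only walks whose first step avoids $w$. Set $b^{-1}_{v\to w}=\frac{\rho-1}{d\lambda^2}x^{(s-1)}_{v\to w}$, and for $\ell\ge0$ set
$$a_v^\ell=\lambda\sum_{w\sim v}b^{\ell-1}_{w\to v},\qquad a^\ell_{v\to w}=a_v^\ell-\lambda b^{\ell-1}_{w\to v},\qquad b^\ell_{v\to w}=\tanh a^\ell_{v\to w}.$$
Then $a^0=(\rho-1)x$. Within this proof we take $b^{-1}_v=\frac{\rho-1}{d\lambda^2}x_v^{(s-1)}$, which differs from $a^0_v/\rho$ by $o_d(1)$ in $L^2$. By Fact 3.2, we may compute at the root of the tree.

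(a) For a child $v$ of the root, $\sigma_vb^{\ell-1}_{v\to o}$ has the law of $B=\sigma_ob_o^{\ell-1}$ and is independent of $\sigma_o\sigma_v$. Hence $\sigma_oa_o^\ell$ is compound Poisson, with mean $d\lambda^2\mathbb EB$ and variance $d\lambda^2\mathbb EB^2$. Its jump measure has third absolute moment $d|\lambda|^3\mathbb E|B|^3\to0$, so it is asymptotically Gaussian.

For $\ell=0$, the martingale moments above show that $\mathbb EB$ and $\mathbb EB^2$ both tend to $(\rho-1)/\rho$. For $\ell\ge1$, both tend to $\Gamma(\gamma_{\ell-1})/\rho$ by induction.

(b) For a child $v$, Taylor's theorem gives
$$b_v^\ell=b^\ell_{v\to o}+\lambda\big(1-(b^\ell_{v\to o})^2\big)b^{\ell-1}_{o\to v}+O\big(\lambda^2(b^{\ell-1}_{o\to v})^2\big).$$
Also $|b^{\ell-1}_{o\to v}-b_o^{\ell-1}|\le|\lambda|Y_v$, where $Y_v=|b^{\ell-2}_{v\to o}|$ if $\ell\ge1$ and $Y_v=|x^{(s-2)}_{v\to o}|$ if $\ell=0$. Multiplying by $\lambda$ and summing over the children,
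$$\lambda(Ab^\ell)_o=a_o^{\ell+1}+b_o^{\ell-1}\cdot\lambda^2\sum_v\big(1-(b^\ell_{v\to o})^2\big)+O\Big(|\lambda|^3\sum_v\big(1+Y_v^2+(b_o^{\ell-1})^2\big)\Big).$$

The variables $Y_v$ and $b_o^{\ell-1}$ have bounded fourth moments, so the error term has expectation $O(d|\lambda|^3)=o_d(1)$. The coefficient of $b_o^{\ell-1}$ has mean $\rho-\gamma_{\ell+1}+o_d(1)$ by (a), and variance at most $d\lambda^4=o_d(1)$. Finally,
$$d\lambda^2Mb^\ell=\lambda Ab^\ell-d\lambda\langle b^\ell,\mathbf1\rangle\mathbf1,$$
and the last term vanishes as $n\to\infty$ by sign symmetry. ∎

*Proof of Lemma 4.5.* The bounded function $\Gamma$ is continuous, increasing and concave [DAM17, Lemma 6.1]. Near zero it equals $\rho(\gamma-\gamma^2+O(\gamma^3))$. These facts give the claims about orbits.

For $t\ge1$ we have $m_t=\tanh h_t$ with $h_t=\sum_v\operatorname{artanh}(\lambda m_{t-1}(v))$. Here the sum is over the children of the root, $m_{t-1}(v)$ is computed in the subtree of $v$, and $m_0(v)=\sigma_v$. Replacing $\operatorname{artanh}$ by the identity changes $h_t$ by $O(d|\lambda|^3)$ in $L^1$. As in (a) above, $\sigma_oh_t$ then converges in law to $N(\bar\gamma_t,\bar\gamma_t)$, where $\bar\gamma_1=\rho$ and $\bar\gamma_{t+1}=\Gamma(\bar\gamma_t)$. By Fact 3.1,
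$$\mathrm{OPT}_{d,\lambda}\le\mathbb E|m_t|=\mathbb E\operatorname{sign}(\sigma_oh_t)=\omega(\bar\gamma_t)+o_d(1).$$
Now let $t\to\infty$. ∎

## 5 Isolating a well-connected subgraph

In this section $F$ is an arbitrary graph. We write $e(\cdot,\cdot)$ for the number of edges between two disjoint sets, and $\operatorname{vol}$ for the sum of degrees in $F$. Volume in the induced graph $F[U]$ is written $\operatorname{vol}_U$.

**Definition 5.1.** A set $S$ of volume $\nu$ is a *$(\phi,\beta)$-cluster* if $e(S,V(F)\setminus S)\le\beta\nu$ and, for all $T\subseteq S$,
$$e(T,S\setminus T)\ge\phi\min\{\operatorname{vol}T,\operatorname{vol}(S\setminus T)\}-\beta\nu.$$

**Theorem 5.2.** *There are absolute constants $c,C>0$ such that, for each fixed $\phi\in(0,1]$, a nearly-linear-time algorithm partitions $F$ into connected parts with the following guarantee. Let $S$ be any $(\phi,\beta)$-cluster of volume $\nu$ with $\beta\le c\phi^2$. Then, with probability $1-O(\nu^{-c})$, some part $P$ satisfies*
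$$|E(F[P])\,\triangle\,E(F[S])|\le C\beta\nu/\phi^2.$$

We use two known algorithms. Both run in nearly linear time and fail with probability inverse polynomial in the size of their input.

**Fact 5.3 ([OV11, Theorem 1.2]).** *There is an absolute constant $c_1>0$ such that, for connected $F[U]$ and fixed $\psi\in(0,1)$, one can find a possibly empty $X\subseteq U$ with $\operatorname{vol}_UX\le\frac78\operatorname{vol}_UU$ and $e(X,U\setminus X)\le\psi\operatorname{vol}_UX$ that has one of the following properties:*

- *$X$ is* large*: $\operatorname{vol}_UX\ge c_1\operatorname{vol}_UU$.*
- *$X$ is* covering*: it contains at least half the volume of every $T\subseteq U$ with $\operatorname{vol}_UT\le\frac12\operatorname{vol}_UU$ and $e(T,U\setminus T)\le c_1\psi^2\operatorname{vol}_UT$.*

**Fact 5.4 (Fair cuts [LNPS23]).** *In an undirected network with polynomially bounded integer capacities, one can find a source–sink cut such that some feasible flow crosses every cut edge in the forward direction with at least half its capacity.*

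We may assume that $1/\phi$ is an integer. Put $\psi=\phi/2000$.

**Lemma 5.5 (One split).** *Given $X$ from Fact 5.3, one fair-cut computation gives a set $Y\subseteq U$ such that:*

*(i) $\operatorname{vol}_U(X\triangle Y)\le\frac1{10}\operatorname{vol}_UX$.*

*(ii) For either side $O\in\{Y,U\setminus Y\}$ and all $T\subseteq O$,*
$$e(T,U\setminus O)\le2e(T,O\setminus T)+\tfrac\phi5\operatorname{vol}_UT.$$

*(iii) For all $T\subseteq U\setminus Y$,*
$$\tfrac\phi{10}\operatorname{vol}_U(T\cap X)\le2e\big(T,U\setminus(Y\cup T)\big)+\tfrac\phi{50}\operatorname{vol}_UT.$$

*Proof.* If $X$ is empty, take $Y$ empty. Otherwise give the edges of $F[U]$ unit capacity. Join a source to each $v\in X$ with capacity $\frac\phi{10}\deg_Uv$. Join each $v\notin X$ to a sink with capacity $\frac\phi{100}\deg_Uv$. Let $Y$ be the source side of a fair cut.

The capacity of this cut is at least $\frac\phi{100}\operatorname{vol}_U(X\triangle Y)$. It is at most twice the value of the flow, hence at most $2e(X,U\setminus X)$. This gives (i).

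For $T\subseteq U\setminus Y$, the flow entering $T$ through cut edges is at least
$$\tfrac12\Big(e(T,Y)+\tfrac\phi{10}\operatorname{vol}_U(T\cap X)\Big).$$
It must leave through the other edges at $T$, whose capacity is at most $e(T,U\setminus(Y\cup T))+\frac\phi{100}\operatorname{vol}_UT$. This gives (iii), and (ii) for the sink side. For $T\subseteq Y$, at least $\frac12e(T,U\setminus Y)$ flow leaves $T$, and at most $e(T,Y\setminus T)+\frac\phi{10}\operatorname{vol}_UT$ can enter. This gives (ii) for the source side. ∎

*Proof of Theorem 5.2.* We call the following procedure on each component of $F$.

> **Isolate**$(U)$. Let $m=\operatorname{vol}_UU$. If $m=0$, output $U$. Otherwise repeat the following $\lceil C_0\log m\rceil$ times.
> - Split the current piece by Lemma 5.5, and break both sides into components.
> - Recurse on each component whose induced graph has volume at most $m/2$.
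> - Continue with the remaining component, or stop if there is none.
>
> Output the piece that survives all repetitions, if there is one.

The recursion has logarithmic depth, and the calls at each depth have disjoint inputs. So the total time is nearly linear.

Regard the passage to components as a sequence of splits with no crossing edges, for which (ii) is trivial. At each split, follow the side that holds at least half of $\operatorname{vol}(S\cap U)$. Assume for now that the subroutines succeed on the pieces we follow.

*The followed piece keeps almost all of $S$.* We show by induction that $L=S\setminus U$ has volume at most $\xi=5\beta\nu/\phi$.

Apply (ii) to the subset $T$ of $S$ left behind at each split so far. In each case $O\setminus T$ is disjoint from $S$. The sets $T$ are disjoint and their union is $L$, so summing gives
$$e(L,S\setminus L)\le2\beta\nu+\tfrac\phi5\operatorname{vol}L.$$
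Before the latest split, $\operatorname{vol}L\le\xi\le\nu/10$. So now $\operatorname{vol}(S\setminus L)\ge0.45\nu\ge\frac45\operatorname{vol}L$. The cluster property then gives
$$\tfrac45\phi\operatorname{vol}L-\beta\nu\le2\beta\nu+\tfrac\phi5\operatorname{vol}L,$$
that is, $\operatorname{vol}L\le\xi$. In particular, $\operatorname{vol}_U(S\cap U)\ge\nu-2\xi-\beta\nu\ge0.99\nu$.

*The rest of the piece shrinks.* Let $z=\operatorname{vol}_U(U\setminus S)$, which never increases. Suppose $z>C_1\beta\nu/\phi^2$ for a large constant $C_1$. We show that the side $O$ left behind by Lemma 5.5 has $\operatorname{vol}_UO\ge c_2z$, for an absolute constant $c_2>0$.

By (i), $\operatorname{vol}_U(U\setminus Y)\ge\frac1{30}\operatorname{vol}_UU$ and $\operatorname{vol}_UY\ge0.9\operatorname{vol}_UX$. So we are done unless $O=Y$ and $X$ is covering. In that case, at most $\beta\nu$ edges join $S\cap U$ to $U\setminus S$, so $X$ contains half the volume of the smaller of these two sets.

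- If the smaller set is $U\setminus S$, then $\operatorname{vol}_UY\ge0.45z$, as required.
- If it is $S\cap U$, then $T=(S\cap U)\setminus Y$ has $\operatorname{vol}_U(T\cap X)\ge0.495\nu-\xi\ge0.4\nu$. Now (iii) gives $0.04\phi\le2\beta+0.02\phi$, which is false.

Each repetition therefore replaces $z$ by at most $(1-c_2)z+\xi\le(1-c_2/2)z$. The followed piece is output only after surviving all repetitions of some call. For $C_0$ large, it then has $z\le C_1\beta\nu/\phi^2$. Its edge set differs from that of $F[S]$ in at most $z+\xi$ edges.

*Failure probability.* A call with parameter $m$ runs the subroutines $O(\log m)$ times on graphs of volume above $m/2$, so it fails with probability $O(m^{-\Omega(1)})$. Along the followed pieces, $m\ge0.99\nu$, and $m$ at least halves from one call to the next. The failure probabilities sum to $O(\nu^{-c})$. ∎

## 6 Proof of the main theorem

We need three more lemmas, which are proved in Section 6.1. For an integer $k\ge d$, form $H_k$ by scanning the edges of $H$ and keeping an edge whenever both its endpoints have fewer than $k$ kept edges so far.

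**Lemma 6.1 (Degree cap).** *If $H$ is an $\eta$-corruption of $G$, then the number of edges of $E(H_k)\triangle E(G)$ that meet $V$ is at most*
$$11\eta kn+\sum_{v:\ \deg_Gv>k/2}\deg_Gv.$$

For $d>1$ and $\lambda<1$, let $S$ be the largest component of $G$. It is the unique giant component and has $(\vartheta+o(1))n$ vertices, where $\vartheta>0$ is the survival probability of the tree [BJR07].

**Lemma 6.2 (Expansion).** *(a) If $\lambda\le1-\varepsilon$, then w.h.p. every $T\subseteq V$ with $|T|\le n/2$ has*
$$e_G(T,V\setminus T)\ge\varepsilon d|T|/2-2\sqrt d\,n.$$
*(b) For $d>1$ and $\lambda<1$, there is $c'>0$ such that the following holds for all large $k$. With probability at least $1-e^{-c'k}-o(1)$, every $T\subseteq S$ with $|T|\le|S|/2$ has*
$$e_G(T,S\setminus T)\ge|T|/k-e^{-c'k}n.$$

**Lemma 6.3 (Replacing the small components).** *Let $d>1$ and $\lambda<1$. Let $(\sigma',G')$ be an independent sample of the model, and let $G^\circ$ be $G'$ without its giant component. W.h.p. the labeled graphs $G^\circ$ and $G-S$ become isomorphic after deleting $o(n)$ vertices and edges. Moreover, if a labeling $\hat\sigma$ of $G^\circ$ is conditionally independent of $\sigma'$ given $G'$, then $\sum_v\hat\sigma_v\sigma'_v=o(n)$ in probability.*

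*Proof of Theorem 1.2.* Suppose the theorem fails for some $\varepsilon$. Then there are parameters $(d_j,\lambda_j)$ at which its conclusion fails with $\eta=1/j$. Necessarily $\mathrm{OPT}_{d_j,\lambda_j}>\varepsilon$. Passing to a subsequence, we may assume that the sequence is either diverging or convergent. We may also assume that $\lambda_j\le1-\varepsilon$ holds for all $j$ or for none. In each case we give an algorithm that works for all large $j$, which is a contradiction.

Whenever we label several parts separately, we multiply the labels of each part by an independent uniform sign. All remaining vertices get independent uniform labels. By Jensen's inequality, the expected overlap is then at least the expected absolute contribution of any one part.

**Case 1: the sequence diverges.** Theorem 4.1 handles internal corruptions, so assume $\lambda\le1-\varepsilon$. Take $k=\lceil4d\rceil$ and $F=H_k$. By Lemma 6.1, w.h.p. at most $(55\eta+o_d(1))dn$ edges of $E(F)\triangle E(G)$ meet $V$. By Lemma 6.2(a), $V$ is then an $(\varepsilon/10,\beta)$-cluster of $F$, of volume $\Theta(dn)$, with $\beta=O(\eta)+o_d(1)$. Theorem 5.2 gives a part $P$ with
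$$|E(F[P])\triangle E(G)|\le\kappa dn,\qquad\kappa=O(\eta/\varepsilon^2)+o_d(1).$$

Let $P^+$ consist of the vertices of degree at least $d/2$ in $F[P]$. At most $4\kappa n$ of them lie outside $V$. An honest vertex outside $P^+$ either has degree below $3d/4$ in $G$ or has lost at least $d/4$ edges. Hence $|P^+\triangle V|\le(12\kappa+o_d(1))n$.

The algorithm does the following for every part with $|P^+|\ge n/2$. It brings $H[P^+]$ to exactly $n$ vertices, by deleting vertices or adding isolated ones. It then runs the algorithm of Theorem 4.1 with error $\varepsilon/2$. The total time is nearly linear.

For the part above, match the non-honest vertices with the missing honest ones, and count them as rewired. This exhibits the graph as a copy of an internal $(O(\eta/\varepsilon^2)+o_d(1))$-corruption. So a fixed small $\eta$ works for all large $j$.

**Case 2: $(d_j,\lambda_j)\to(d,\lambda)$.** Upper semicontinuity gives $\mathrm{OPT}_{d,\lambda}\ge\limsup_j\mathrm{OPT}_{d_j,\lambda_j}\ge\varepsilon$, so $d\lambda^2>1$. Couple the $j$th model with the limiting model, using the same labels. The two graphs then differ w.h.p. in at most $\delta_jn$ edges, where $\delta_j\to0$. For fixed $\eta$ and large $j$, every $(1/j)$-corruption of the first graph is thus an $\eta$-corruption of the second. It suffices to obtain accuracy $\mathrm{OPT}_{d,\lambda}-\varepsilon/2$ in the limiting model, for some $\eta>0$.

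Take $\eta_0$ from Fact 3.4 with error $\varepsilon/4$, and let $F=H_k$. We write $\kappa$ for any quantity of the form $k^{O(1)}(\eta+e^{-\Omega(k)})$. Choosing $k$ large and then $\eta$ small makes every such quantity as small as we wish.

By Lemma 6.1 and Poisson tails, w.h.p. at most $\kappa n$ edges of $E(F)\triangle E(G)$ meet $V$. For internal corruptions, we simply apply Fact 3.4 to $F$.

Now let $\lambda\le1-\varepsilon$. By Lemma 6.2(b), except with probability $\kappa+o(1)$, the set $S$ is a $(k^{-2},\kappa)$-cluster of $F$, of volume between $\vartheta n/2$ and $kn$. Theorem 5.2 gives a part $P$ with $|E(F[P])\triangle E(G[S])|\le\kappa n$. Neither graph has isolated vertices, so also $|P\triangle S|\le\kappa n$.

The algorithm samples $G^\circ$ as in Lemma 6.3. For every part $P$ with at least $\vartheta n/2$ vertices, it forms the disjoint union of $F[P]$ and $G^\circ$. It brings this union to exactly $n$ vertices, by deleting vertices of $P$ or adding isolated ones, and applies Fact 3.4. Again the total time is nearly linear.

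For the part above, identify the vertices of the resulting graph with $V$ as follows:

- match the retained vertices of $P\cap S$ with themselves;
- match $G^\circ$ with $G-S$ by Lemma 6.3;
- match the at most $\kappa n$ remaining vertices arbitrarily.

The graph then differs from $G$ in at most $\kappa n\le\eta_0n$ edges. So its labeling has expected overlap at least $\mathrm{OPT}_{d,\lambda}-\varepsilon/4-\kappa-o(1)$ under this identification. By Lemma 6.3, the vertices of $G^\circ$ contribute $o(1)$. The arbitrarily matched vertices contribute at most $\kappa$. The rest comes from honest vertices of $P$, as required. ∎

### 6.1 Proofs of the lemmas

*Proof of Lemma 6.1.* Call an edge of $H_k$ *false* if it meets $V$ and is not in $G$. A false edge meets $Z$, or is an edit, or is an attack edge. So there are at most $3\eta kn$ false edges, and at most $12\eta n$ vertices meet $k/2$ or more of them.

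An edge of $G$ missing from $H_k$ is an edit, or meets $Z$, or has an endpoint of degree $k$ in $H_k$. Such an endpoint either has degree above $k/2$ in $G$ or meets at least $k/2$ false edges. Apart from edges at vertices of $G$-degree above $k/2$, at most $\eta kn+13\eta n\cdot k/2$ edges are therefore missing. ∎

*Proof of Lemma 6.2.* (a) Write $\sigma(T)=\sum_{v\in T}\sigma_v$, and condition on labels with $\sigma(V)=o(n)$. Since $\sigma(T)^2\le|T|(n-|T|)$, the expected size of the cut is
$$\frac dn\Big(|T|(n-|T|)-\lambda\sigma(T)^2\Big)+o(n)\ge\frac{\varepsilon d|T|}2-o(n).$$
This mean is at most $dn/2$. So the cut falls $\sqrt d\,n$ below it with probability at most $e^{-n}$. Take a union bound over $T$.

(b) Fix a small $c_0>0$. Call a connected set of $r\le c_0n$ vertices *weak* if at most $c_0r$ edges leave it.

A given spanning tree on $r$ vertices is present with probability $(d/n)^{r-1}$, after averaging over the labels. Given any labels with $|\sigma(V)|\le c_0n$, the outgoing edges are independent of the tree and have expected number at least $(1-3c_0)dr$. By a Chernoff bound, at most $c_0r$ of them appear with probability at most $e^{-(d-\delta)r}$, where $\delta\to0$ as $c_0\to0$.

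On the event $|\sigma(V)|\le c_0n$, the expected number of weak sets of size $r$ is therefore at most
$$\binom nrr^{r-2}(d/n)^{r-1}e^{-(d-\delta)r}\le\frac n{r^2}\big(de^{1-d+\delta}\big)^r\le\frac n{r^2}e^{-3c'r}.$$
The last step holds for small $c_0$ and some $c'>0$, because $de^{1-d}<1$. By Markov's inequality, with the stated probability the weak sets of size at least $k$ cover at most $e^{-c'k}n$ vertices.

Let $k\ge1/c_0$, and first suppose $|T|\le c_0n$. Each component of $G[T]$ has an outgoing edge, because $S$ is connected. So a component of size $r$ has at least $r/k$ outgoing edges, unless it is weak and $r\ge k$. Summing over the components proves the bound.

For larger $T$ we use [BJR07, Theorem 3.9], which applies because the model's kernel is irreducible for $\lambda<1$. It gives $\delta'>0$ such that, w.h.p., deleting any $\delta'n$ edges leaves a component with at least $|S|-c_0n/2$ vertices. Hence $e_G(T,S\setminus T)\ge\delta'n\ge|T|/k$ once $k\ge1/\delta'$. ∎

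*Proof of Lemma 6.3.* By Fact 3.2, each finite labeled tree occurs as a component with the same limiting frequency in $G$ and in $G'$. These components account for a $1-\vartheta$ fraction of the vertices in the limit. So finitely many types cover all but an arbitrarily small fraction of the vertices outside the giant components. The same holds for the edges, since the degrees have bounded second moment. This proves the first claim.

For the second claim, it suffices to treat the class $\mathcal C$ of vertices $v$ whose component in $G'$, rooted at $v$, is a given finite rooted tree. By Fact 3.2, $|\mathcal C|=\Theta(n)$ and $\sigma'(\mathcal C)=o(n)$ in probability.

The automorphisms of $G'$ act transitively on pairs $v,w\in\mathcal C$ from different components. So $\mathbb E[\sigma'_v\sigma'_w\mid G']$ takes one common value on those pairs. That value is $o(1)$ in probability, because $\mathbb E\,\sigma'(\mathcal C)^2=o(n^2)$. Only $O(n)$ pairs lie in the same component, so Chebyshev's inequality finishes the proof. ∎

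## 7 Optimality of the budgets

*Proof of Proposition 1.3.* (a) Given $\sigma$, couple $G$ with an Erdős–Rényi graph $H$ of edge probability $d/n$, so that the two differ on each pair independently with probability $|\lambda|d/n$. W.h.p. this takes $(\frac12+o(1))|\lambda|dn$ edits. The graph $H$ is independent of $\sigma$, so every estimator has expected overlap $o(1)$.

(b) Let $m=\lceil n/2+n^{2/3}\rceil$. W.h.p. both communities have at most $m$ vertices. The adversary pads each of them to size $m$ with new vertices and adds a third block of $m$ new vertices. It joins each pair containing a new vertex with probability $\frac dn(1+\lambda)$ within a block and $\frac dn(1-\lambda)$ across blocks. Finally it names all vertices at random. W.h.p. this creates $(1-\lambda+o(1))dn/2$ attack edges.

Given $H$ and its unordered partition into blocks, the block with no honest vertices is uniform among the three. Let $s_1,s_2,s_3\in[-m,m]$ be the sums of the estimator's labels over the blocks. The expected overlap is then at most
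$$\frac{|s_1-s_2|+|s_1-s_3|+|s_2-s_3|}{3n}+o(1)\le\frac{4m}{3n}+o(1)=\frac23+o(1).\qquad∎$$
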